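\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{op}{Open Problem}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{obs}{Observation}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\sd}{\mathbin{\Delta}}
\newcommand{\FIFO}{\mathrm{FIFO}}

\title{Richer Hypotheses Do Not Help in Learning\\
Principles and Parameters Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A principled parametric context-free grammar (PPCFG) with $n$ parameters of
  $k$ values each can be learned by exhaustive search, using $k^n-1$
  equivalence queries. Andreas (2012) showed, for $k=2$, that nothing better is
  possible if every hypothesis must be a setting of the given grammar. We
  determine what happens without this restriction. First, let the hypotheses
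  come from any class that contains the context-free languages and is closed
  under finite-state transductions, with no limit on their size. The worst-case
  number of membership and equivalence queries is exactly
  $\lfloor n\log_2 k\rfloor$ if the class contains all recursively enumerable
  languages, and exactly $k^n-1$ otherwise. One PPCFG of size $O(nk^2)$ is hard
  for all classes of the second kind, so multiple context-free, indexed and
  higher-order hypotheses do not save a single query. Second, $k^n-1$ queries
  can be forced with counterexamples of polynomial length, against hypotheses
  of exponential size that have context-free derivations and arbitrary word
  order. Both results are unconditional.
\end{abstract}
\newpage

\section{Introduction}

In the Principles and Parameters account of language acquisition, the learner
already has a grammar and only needs to set finitely many switches in it.
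Andreas \cite{andreas} formalized such grammars as PPCFGs and asked whether
setting the switches is easy. His unconditional theorem gives a grammar with
$n$ binary parameters that requires $2^n-1$ membership and equivalence queries.

That proof needs every hypothesis to be a setting of the grammar being learned.
Each of its targets consists of one string, so a learner that may propose the
empty language is finished after one query. It is natural to suspect that the
difficulty always disappears once hypotheses can be written in a somewhat
richer formalism.

We show that it does not. Our main result (Theorems~\ref{generic}
and~\ref{dichotomy}) gives the exact worst-case number of queries for
\emph{every} hypothesis class $\HH$ that contains the context-free languages
and is closed under finite-state transductions. For $n$ parameters with $k$
values each, it is
\[
  \begin{cases}
    \lfloor n\log_2 k\rfloor & \text{if $\HH$ contains all recursively
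      enumerable (r.e.) languages,}\\
    k^n-1 & \text{otherwise.}
  \end{cases}
\]
Among such formalisms, only the Turing-complete ones improve on exhaustive
search at all. The size of the hypotheses and the computing power of the
learner play no part.

This result counts queries, as Andreas's definition of efficient PPCFG learning
does, and its teacher may use very long counterexamples. Our second result
(Theorem~\ref{short}) keeps the optimal bound $k^n-1$ with counterexamples of
polynomial length. It applies to any hypothesis obtained from a context-free
grammar (CFG) of size up to $k^n$ by reordering the words of its sentences in
any way. This includes linear context-free rewriting systems of unbounded
fan-out and rank.

We review definitions and earlier work in Section~2, reduce both problems to
the construction of ``sunflowers'' of languages in Section~3, and give the two
constructions in Sections~4 and~5.

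\section{Background}

\subsection{Definitions}

The \emph{size} of a grammar is the number of symbol occurrences in its
productions. We write $w^R$ for the reversal of $w$, and $\sd$ for symmetric
difference.

\subsubsection{Queries}

We use Angluin's model \cite{angluin87,angluin88}.

\begin{defn}
  Let $L$ be the target. A {\bf membership query} is a string $w$, and its
  valid answer says whether $w\in L$. An {\bf equivalence query} is a language
  $H$, the hypothesis. Its valid answers are ``yes'' if $H=L$, and any
  counterexample $w\in H\sd L$ otherwise.
\end{defn}

A learner is any strategy for asking queries, not necessarily a computable one.
A learner runs in \emph{polynomial time} if, at every moment, the time it has
used is polynomial in the size of the grammar and the length of the longest
counterexample received so far.

\subsubsection{Hypothesis classes}

A \emph{rational transduction} is a relation computed by a nondeterministic
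finite-state transducer. Rational transductions are closed under composition,
union, concatenation, star, and restriction of either side to a regular set. A
{\bf full trio} is a class of languages closed under rational transductions, or
equivalently under homomorphisms, inverse homomorphisms and intersection with
regular sets. See \cite{berstel} for these facts.

\begin{defn}
  A language $H$ is {\bf tame} if some r.e.\ language is not the image of $H$
  under any rational transduction.
\end{defn}

If a full trio omits even one r.e.\ language, all its members are tame. Also,
$H$ is tame whenever one can decide, given a finite automaton, whether it
accepts a string of $H$. Indeed, $y\in\tau(H)$ if and only if $H$ meets the
regular set $\tau^{-1}(y)$, so every rational image $\tau(H)$ is then
decidable. Hence the multiple context-free languages and their copying
extension \cite{seki}, the indexed languages \cite{aho}, and the languages of
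the higher-order OI hierarchy \cite{damm} are all tame.

\begin{defn}
  Two languages are {\bf letter-equivalent} if each string of either one is a
  permutation of a string of the other. The {\bf order-free size} of $H$ is the
  least size of a CFG whose language is letter-equivalent to $H$, or $\infty$
  if there is none.
\end{defn}

A linear context-free rewriting system (LCFRS) \cite{vwj} rearranges strings
without copying or erasing them. Replacing each of its rules by a context-free
rule that lists the same nonterminals and terminals gives a letter-equivalent
CFG. So the language of an LCFRS of size $h$ has order-free size at most $h$,
whatever its fan-out and rank.

\subsection{Earlier hardness results}

The theorem we strengthen is the following, stated with the restriction that
its proof uses.

\begin{thm*}[Andreas \cite{andreas}, Theorem 1]
  There is a PPCFG with $n$ binary parameters on which every learner whose
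  hypotheses are settings of that PPCFG needs $2^n-1$ membership and
  equivalence queries.
\end{thm*}

For general CFGs, Angluin \cite{angluin90} ruled out polynomial-time learning
from equivalence queries alone, with CFGs as hypotheses. Angluin and Kharitonov
\cite{ak} ruled out polynomial-time prediction with membership queries,
assuming that quadratic residuosity, RSA inversion or factoring Blum integers
is hard. Their theorem covers all efficiently evaluable hypotheses, which ours
do not. On the other hand, it is conditional, and it says nothing about the
number of queries needed by a computationally unbounded learner. Hellerstein
et al.\ \cite{hprw} characterized learnability with polynomially many queries
of polynomial size in terms of certificates. In a different model, language
generation, Arenas et al.\ \cite{arenas} showed that families of two
context-free languages already admit no computable bound on the number of
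examples needed. We know of no earlier exponential query bound for succinctly
given context-free targets that allows hypotheses of unlimited size from a
formalism such as the indexed grammars.

\subsection{When few queries suffice}

A finite class $\mathcal{C}$ can be learned with $\log_2|\mathcal{C}|$
equivalence queries by the halving algorithm, which proposes the majority vote
of the remaining candidates \cite{angluin88,littlestone}. So some restriction
on hypotheses is necessary in any exponential query bound. It is also necessary
that the teacher may choose among the counterexamples. If it must return a
random one, or the first one in a fixed order, then $O(\log|\mathcal{C}|)$
hypotheses from $\mathcal{C}$ suffice in expectation \cite{dohrn,braverman}.

\section{Parametric grammars and sunflowers}

\subsection{Motivation}

Andreas's languages are pairwise disjoint, and the teacher hides the target by
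answering as though it were empty. This works until the learner proposes the
empty language. More generally, if any two targets intersect in the same
language $K$, the teacher can answer as though the target were $K$. We want a
$K$ that the learner cannot express.

It is classical that the intersection of \emph{two} context-free languages can
encode the computations of a Turing machine \cite{hartmanis}. Our task is to
find exponentially many context-free languages, all given by one small grammar,
in which \emph{every} pair has the same intersection and that intersection is
hard.

\subsection{Grammars}

\begin{defn}[after \cite{andreas}]
  A {\bf PPCFG} $\Gamma$ with $n\ge1$ parameters of $k\ge2$ values consists of
  a start symbol, a set of fixed context-free productions, and $n$ groups of
  $k$ context-free productions, numbered $0,\dots,k-1$ in each group. A
  {\bf setting} $p\in\{0,\dots,k-1\}^n$ selects production $p_i$ from group
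  $i$. The fixed and selected productions generate a language $L_p$.
\end{defn}

In \cite{andreas} a fixed production is written as a group of identical
productions. We count those in the size of $\Gamma$ but not in $n$.

\begin{defn}
  A learner knows $\Gamma$ and asks queries about an unknown $L_p$. It
  {\bf succeeds} if it outputs a setting whose language is $L_p$. It
  {\bf learns} $\Gamma$ if it succeeds for all $p$ and all valid answers.
\end{defn}

Proposing all settings but one learns any $\Gamma$ with $k^n-1$ queries.

\subsection{Sunflowers}

\begin{defn}
  $\Gamma$ is a {\bf sunflower} with {\bf core} $K$ if $L_p\cap L_{p'}=K$ for
  all $p\ne p'$, and $L_p\neq K$ for all $p$. The {\bf core answer} to a
  membership query $w$ says whether $w\in K$. The core answer to a hypothesis
  $H\ne K$ is the lexicographically first among the shortest strings of
  $H\sd K$.
\end{defn}

The next argument is due to Angluin \cite{angluin88}. We add its routine
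randomized form.

\begin{prop}\label{adversary}
  Let $\Gamma$ be a sunflower with core $K$.
  \begin{enumerate}
    \item Any $Q$ core answers are simultaneously valid for at least $k^n-Q$
      settings. A learner that learns $\Gamma$ and receives only core answers
      cannot halt after fewer than $k^n-1$ queries.
    \item Let $p$ be uniformly random, and let the teacher give the core answer
      whenever it is valid. A randomized learner that never proposes $K$ and
      asks at most $Q$ queries succeeds with probability at most $(Q+1)/k^n$.
  \end{enumerate}
\end{prop}

\begin{proof}
  A core answer concerns one string $w$, and it is valid for $L_p$ unless
  $w\in L_p\setminus K$. The sets $L_p\setminus K$ are disjoint, so each answer
  excludes at most one setting. They are nonempty, so the $L_p$ are distinct.
  After fewer than $k^n-1$ answers two settings remain, and no output is right
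  for both.

  For the second part we may assume $Q<k^n$. Fix the learner's coins and run it
  against the core answers. For all but at most $Q$ settings this is the actual
  run, and its output is right for at most one of them.
\end{proof}

\section{Hardness for all tame hypotheses}

We will construct a sunflower whose core is not tame. The starting point is
Kemp's theorem that a string which factors into two palindromes in two
different ways is a proper power \cite{kemp,gss}: two reflections of a circle
compose to a rotation. Each $L_p$ will assert a reflection symmetry, arranged
so that any two of these symmetries imply all the others. We also insert a map
$T$ into one of the two palindromes. Going around the circle then forces the
data to be a fixed point of $T$. The use of fixed points of finite-state maps
to describe computations goes back to Engelfriet and Rozenberg \cite{er}.

\subsection{Queue computations}

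Let $D$ be a two-letter alphabet. For each $d\in D$ introduce two new letters
$\mathtt{put}_d$ and $\mathtt{get}_d$, called \emph{instructions}. They act on
queue contents in $D^*$ as injective partial maps:
\[
  \mathtt{put}_d(c)=cd,\qquad \mathtt{get}_d(dc)=c .
\]
Let $\FIFO$ be the set of nonempty instruction sequences that lead from the
empty queue to the empty queue.

Every r.e.\ language is a rational image of $\FIFO$. This restates the
classical fact that nondeterministic finite automata with one queue accept all
r.e.\ languages (see, e.g., \cite{brandenburg}). Such an automaton may be
assumed to have queue alphabet $D$, to use its queue at least once, and to
empty it before accepting. Its finite control is then a transducer that reads
an instruction sequence and writes the input consumed, and this transducer maps
$\FIFO$ onto the accepted language.

A \emph{record} is a string
\[
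  y=\iota_1c_1\iota_2c_2\cdots c_{t-1}\iota_t \qquad (t\ge1),
\]
where the $\iota_j$ are instructions and $c_j\in D^*$. Put $c_0=\varepsilon$
and $c'_j=\iota_j(c_{j-1})$ for $1\le j\le t$. If all the $c'_j$ are defined
and $c'_t=\varepsilon$, let
\[
  T(y)=\iota_1c'_1\iota_2c'_2\cdots c'_{t-1}\iota_t .
\]
Otherwise $T(y)$ is undefined. The fixed points of $T$ are the records that
list the successive queue contents of a run from the empty queue to the empty
queue. Their instruction sequences therefore form exactly $\FIFO$.

\begin{prop}\label{twist}
  The partial map $T$ is rational and injective. If $T^r(y)=y$ for some
  $r\ge1$, then $T(y)=y$.
\end{prop}

\begin{proof}
  For each instruction $\iota$, the pairs
  $(c\cdot\iota,\ \iota\cdot\iota(c))$ form a rational relation, since
  $\iota(c)$ is a copy of $c$ with one letter added or removed at an end. The
  graph of $T$ consists of the concatenations of such pairs in which both sides
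  are records, and the records form a regular set. So $T$ is rational.

  The record $T(y)$ determines all the $\iota_j$ and $c'_j$, including
  $c'_t=\varepsilon$. As $\iota_j$ is injective, it determines $c_{j-1}$. So
  $T$ is injective.

  Suppose $T^r(y)=y$, so that all iterates of $y$ are defined. By induction on
  $e$, for $j\le\min(e,t-1)$ the $j$th queue content in $T^e(y)$ is
  $\iota_j(\cdots\iota_1(\varepsilon)\cdots)$. Hence $T^{e+1}(y)=T^e(y)$ for
  all $e\ge t$. Taking $e$ to be a multiple of $r$ gives $T(y)=y$.
\end{proof}

\subsection{Construction}

Identify a setting $p$ with the integer $\sum_{i=1}^n p_ik^{i-1}<k^n$. By
Bertrand's postulate, fix a prime $q$ with $k^n<q<2k^n$. A \emph{label} is an
integer in $\{0,\dots,q-1\}$, written with $n+1$ base-$k$ digits, least
significant first. A \emph{block} is a string $[\lambda x]$, where $\lambda$ is
a label and $x$ is a record. The digits and the two brackets are new letters.
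Define two relations on blocks:
\begin{align*}
  E_p&=\{([\lambda x],[\mu y]) : \lambda+\mu\equiv p \pmod q,\ x=y\},\\
  F_p&=\{([\lambda x],[\mu y]) : \lambda+\mu\equiv p \pmod q,\ x=T(y)\}.
\end{align*}

All strings of our languages have the form
\[
  w=u_0v_0^R\,u_1v_1^R\cdots u_{M-1}v_{M-1}^R,\qquad
  u_i=[\lambda_ix_i],\quad v_j=[\mu_jy_j],\quad M\ge1 .
\]
The brackets make this factorization unique. We put $w$ in $L_p$ if there is a
\emph{split} $a\in\{1,\dots,M\}$ such that
\begin{equation}\label{member}
  (u_{a-1-j},v_j)\in
  \begin{cases}
    E_p & \text{for } 0\le j<a,\\
    F_p & \text{for } a\le j<M.
  \end{cases}
\end{equation}
Here and below, subscripts are taken modulo $M$. In words, the first $2a$
blocks are matched from the outside in by $E_p$, and the remaining blocks are
matched from the outside in by $F_p$.

\begin{prop}\label{grammar}
  There is a PPCFG of size $O(nk^2)$, with $n$ parameters of $k$ values, whose
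  languages are these $L_p$.
\end{prop}

\begin{proof}
  Group $i$ is
  \[
    (Z_{i,0}\to\varepsilon),\ \dots,\ (Z_{i,k-1}\to\varepsilon),
  \]
  and the $Z_{i,j}$ have no other productions. Thus $Z_{i,j}$ vanishes if
  $p_i=j$, and blocks the derivation otherwise.

  Two labels satisfy $\lambda+\mu\equiv p \pmod q$ exactly when
  $\lambda+\mu-eq=p$ for some $e\in\{0,1\}$. A transducer can guess $e$ and
  compute $\lambda+\mu-eq$ digit by digit. Its state holds $e$, the position, a
  carry in $\{-1,0,1\}$, and two comparison bits that check $\lambda<q$ and
  $\mu<q$. When it reads digits $\ell,\ell'$ at position $i\le n$ and computes
  the digit $j$, we label the transition $(\ell Z_{i,j},\ell')$. At position
  $n+1$ it requires the computed digit and the final carry to be zero. It has
  $O(n)$ states and $O(nk^2)$ transitions.

  Follow this by a constant-size transducer for $x=y$, or for $x=T(y)$, on
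  records, and add the brackets. We obtain two transducers that do not depend
  on $p$, and that compute $E_p$ and $F_p$ once the $Z_{i,j}$ are evaluated
  under $p$. We may give each one initial state $s_0$ and one final state
  $s_f$. For each transducer, using separate nonterminals, take the fixed
  productions
  \begin{align*}
    X&\to\varepsilon\mid X_{s_0}, & X_s&\to\alpha X_{s'}\beta^R, &
    X_{s_f}&\to Y,\\
    Y&\to\varepsilon\mid Y_{s_f}, & Y_{s'}&\to\beta^RY_s\,\alpha, &
    Y_{s_0}&\to X,
  \end{align*}
  where the middle column ranges over the transitions from $s$ to $s'$ labeled
  $(\alpha,\beta)$. The first row follows an accepting path forward and the
  second follows one backward. Their effect is that of the rules
  \[
    X\to\varepsilon\mid uYv^R,\qquad Y\to\varepsilon\mid v^RXu
  \]
  for all pairs $(u,v)$ in the relation. So $X$ derives exactly the strings
  $u_0v_0^R\cdots u_{a-1}v_{a-1}^R$, $a\ge0$, in which every $(u_{a-1-j},v_j)$
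  is in the relation, and $X_{s_0}$ derives those with $a\ge1$. The start
  production is $S\to X^E_{s_0}X^F$, where the superscript names the
  transducer.
\end{proof}

\subsection{The core}

\begin{prop}\label{twoall}
  Let $w\in L_p\cap L_{p'}$ with $p\ne p'$. Then all the records $x_i,y_j$ of
  $w$ are fixed points of $T$, and $w\in L_{p''}$ for every setting $p''$.
\end{prop}

\begin{proof}
  Let $a$ and $b$ be splits for $p$ and $p'$. If $a=b$, the labels give
  $p\equiv p'\pmod q$, which is false. By symmetry assume $a<b$, and let
  $\delta=b-a$, so that $0<\delta<M$.

  Fix $j$ and let $i=a-1-j$. The block $v_j$ is matched with $u_i$ under $p$,
  and with $u_{i+\delta}$ under $p'$. By \eqref{member},
  \begin{equation}\label{labels}
    \lambda_{i+\delta}\equiv\lambda_i+(p'-p)\pmod q,
  \end{equation}
  and
  \begin{align*}
    x_i&=y_j=x_{i+\delta} &&\text{if } j<a,\\
    x_i&=T(y_j)=T(x_{i+\delta}) &&\text{if } a\le j<b,\\
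    x_i&=T(y_j)=x_{i+\delta} &&\text{if } j\ge b.
  \end{align*}
  As $j$ varies, $i$ runs through all residues modulo $M$. The middle case
  occurs for the $\delta$ consecutive residues $-\delta,\dots,-1$. The cycles
  of $i\mapsto i+\delta$ are the congruence classes modulo
  $\gcd(\delta,M)\le\delta$, so every cycle contains one of these residues.
  Going once around the cycle of $i$ therefore gives $x_i=T^r(x_i)$ with
  $r\ge1$.

  By Proposition~\ref{twist}, every $x_i$ is a fixed point. Since $T$ is
  injective, $T(y_j)=x_i=T(x_i)$ implies $y_j=x_i$. So in all three cases
  \begin{equation}\label{records}
    x_{i+\delta}=x_i=y_j=T(y_j)\qquad(i=a-1-j).
  \end{equation}

  Now take any setting $p''$. Since $q$ is prime, there is $t\ge0$ with
  $p+t(p'-p)\equiv p''\pmod q$. Choose $c\in\{1,\dots,M\}$ with
  $c\equiv a+t\delta\pmod M$. Applying \eqref{labels} and \eqref{records} $t$
  times gives, for every $j$,
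  \[
    \lambda_{c-1-j}+\mu_j\equiv p''\pmod q,\qquad x_{c-1-j}=y_j=T(y_j).
  \]
  Thus $(u_{c-1-j},v_j)$ lies in both $E_{p''}$ and $F_{p''}$, and $c$ is a
  split for $p''$.
\end{proof}

\begin{prop}\label{wild}
  The grammar of Proposition~\ref{grammar} is a sunflower, and its core is not
  tame.
\end{prop}

\begin{proof}
  By Proposition~\ref{twoall}, any two of its languages intersect in
  $K=\bigcap_pL_p$. For any record $x$, the string $[0x][px]^R$, with labels
  $0$ and $p$, lies in $L_p$ and in no other $L_{p'}$. So $L_p\neq K$.

  The first record of any string in $K$ is a fixed point of $T$. Conversely,
  let $x$ be a fixed point, and take $M=q$ and $u_i=v_i=[ix]$ for $0\le i<q$.
  This string lies in every $L_p$, with split $p+1$. Hence the first records of
  the strings in $K$ are exactly the fixed points of $T$.

  Consider the transducer that copies the instructions in the first block and
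  erases everything else. It maps $K$ onto $\FIFO$. By composition, every r.e.\
  language is a rational image of $K$.
\end{proof}

\begin{thm}\label{generic}
  For all $n\ge1$ and $k\ge2$ there is a PPCFG $\Gamma$ of size $O(nk^2)$, with
  $n$ parameters of $k$ values, such that every learner that learns $\Gamma$
  with tame hypotheses asks at least $k^n-1$ membership and equivalence queries
  in the worst case. Moreover, against a suitable teacher, a randomized learner
  with tame hypotheses and at most $Q$ queries succeeds on a uniformly random
  setting with probability at most $(Q+1)/k^n$.
\end{thm}

\begin{proof}
  Take the grammar of Proposition~\ref{grammar}. By Proposition~\ref{wild} it
  is a sunflower whose core the learner never proposes. Apply
  Proposition~\ref{adversary}.
\end{proof}

For a class $\HH$, let $C_\HH(n,k)$ be the least $Q$ such that every PPCFG with
$n$ parameters of $k$ values is learned by some learner with hypotheses in
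$\HH$ and at most $Q$ queries.

\begin{thm}\label{dichotomy}
  Let $\HH$ be a full trio containing the context-free languages. For all
  $n\ge1$ and $k\ge2$,
  \[
    C_\HH(n,k)=
    \begin{cases}
      \lfloor n\log_2k\rfloor & \text{if $\HH$ contains every r.e.\ language,}\\
      k^n-1 & \text{otherwise.}
    \end{cases}
  \]
\end{thm}

\begin{proof}
  In the second case all members of $\HH$ are tame. Theorem~\ref{generic} gives
  the lower bound, and exhaustive search gives the upper bound.

  In the first case let $d=\lfloor n\log_2k\rfloor$, and use the halving
  algorithm. Propose the set of strings that lie in $L_p$ for more than half of
  the remaining settings $p$. This set is decidable, so it is in $\HH$. The
  answer ``yes'' determines the target, and a counterexample removes at least
  half of the settings. After $d$ counterexamples at most $k^n/2^d<2$ settings
  remain.

  For the matching lower bound, assign to the settings subsets of a $d$-letter
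  alphabet, so that every subset is used. Take the groups of
  Proposition~\ref{grammar}, and a fixed production
  $S\to Z_{1,p_1}\cdots Z_{n,p_n}z$ for each $p$ and each letter $z$ assigned
  to $p$. Every set of letters is now a possible target. The teacher decides
  the membership of at most one letter per query: on a hypothesis $H$ it picks
  an undecided letter, decides it contrary to $H$, and returns it. After fewer
  than $d$ queries some letter is still undecided.
\end{proof}

\begin{obs}
  Theorem~\ref{generic} remains true if each parameter merely chooses a letter,
  $W_i\to g_0\mid\dots\mid g_{k-1}$, as in Andreas's example. Using new letters
  $g_j$, $\langle$ and $\rangle$, replace $Z_{i,j}$ in the fixed productions by
  \[
    \langle g_0\cdots g_{j-1}W_i\,g_{j+1}\cdots g_{k-1}\rangle .
  \]
  This yields $g=\langle g_0\cdots g_{k-1}\rangle$ exactly when $p_i=j$. Add
  fixed productions, of size $O(k^2)$, for the regular set $J$ of strings with
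  a factor $\langle z\rangle\ne g$, where $z\in\{g_0,\dots,g_{k-1}\}^k$. The
  new languages are the disjoint unions $J\cup\varphi(L_p)$, where $\varphi$
  inserts $g$ after each of the first $n$ digits of each block $u_i$. They form
  a sunflower with core $J\cup\varphi(K)$. Removing $J$ and erasing the new
  letters is a rational transduction onto $K$, so this core is not tame.
  Likewise, coding all letters by distinct binary strings of equal length shows
  that Theorem~\ref{generic} holds over a binary alphabet.
\end{obs}

\section{Hardness with short counterexamples}

Theorem~\ref{generic} cannot come with a fixed bound on the length of
counterexamples. Given such a bound, a learner could run the halving algorithm
with each majority vote truncated to a finite language. To get short
counterexamples we must limit the size of hypotheses, and we will limit only
their order-free size.

The construction borrows a device from Angluin and Kharitonov \cite{ak}: all
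strings that fail a consistency check are put into every target. The size bound
is a cut-and-paste argument in the tradition of the rectangle bounds for
branching programs, grammars and decomposable circuits
\cite{brs,filmus,bcms,mv}.

\subsection{Construction}

Fix $n\ge1$, $k\ge2$ and a size bound $h\ge1$. Let
\[
  \rho=\lceil\log_2n\rceil+2,\qquad t=64n^3\rho^3 .
\]
In this section $q$ is the least prime greater than
$\max(k,\,t\log_2(h+1))$. Put $m=2q$ and $N=nm^2$.

Consider $n$ arrays of $m\times m$ \emph{cells} $(i,r,c)$, where $1\le i\le n$
and $0\le r,c<m$. A letter is a cell together with two bits, its \emph{row bit}
and its \emph{column bit}. A string is \emph{well-formed} if it has one letter
for each cell, in the following order: array by array, row by row, with even
rows from left to right and odd rows from right to left.

\emph{Cross $c$} of an array consists of the cells in row $c$ or column $c$.
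Its \emph{bits} are the row bits in row $c$ and the column bits in column $c$.
The cross is \emph{broken} if these $2m$ bits are not all equal. For
well-formed $w$, let $D_i(w)$ be the set of $c$ such that cross $c$ of array
$i$ is broken.

For $0\le j<k$, an array \emph{passes test $j$} if
\begin{enumerate}
  \item[(a)] in each row $r$, all row bits equal the column bit of the diagonal
    cell $(r,r)$; and
  \item[(b)] whenever $r+r'\equiv2j+1\pmod m$, rows $r$ and $r'$ have the same
    column bit in every column.
\end{enumerate}
Define the following sets of well-formed strings:
\begin{align*}
  B&=\{w : D_1(w),\dots,D_n(w)\text{ are not all equal}\},\\
  L_p&=B\cup\{w:\text{array $i$ passes test $p_i$, for every }i\},\\
  K&=B\cup\{w : D_i(w)=\emptyset\text{ for every }i\}.
\end{align*}

\begin{prop}\label{grid}
  The $L_p$ are the languages of a PPCFG of size $O(nm^3)$ with $n$ parameters
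  of $k$ values. It is a sunflower with core $K$.
\end{prop}

\begin{proof}
  A right-linear grammar for $B$ guesses $c$ and checks that cross $c$ is
  broken in some array and unbroken in another. It remembers $c$, the current
  cell and a constant number of bits, so it has size $O(mN)$.

  Cut array $i$ after row $2j+1$. Matched rows have opposite parity, and so are
  written in opposite directions. Condition (b) therefore says that the column
  bits in each of the two parts form a palindrome. A linear grammar generates
  each part from the outside in. It enforces (a) by remembering its position
  and the row bits of the two current rows. This gives a nonterminal $A_{i,j}$,
  with productions of size $O(m^2)$, deriving the fillings of array $i$ that
  pass test $j$. Let the start symbol derive $B$ or $W_1\cdots W_n$, and let
  group $i$ be $W_i\to A_{i,0}\mid\dots\mid A_{i,k-1}$. As $k<m$, the total
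  size is $O(nm^3)$.

  An array with no broken cross passes every test, so $K\subseteq L_p$. Suppose
  an array passes two tests $j\ne j'$. By (b), rows $r$ and $r+2(j'-j)$ (modulo
  $m$) have the same column bits. Since $q$ is prime and $0<|j'-j|<q$, all rows
  of the same parity do. Condition (b) also links the two parities. So the
  column bits are constant in each column, and by (a) no cross is broken.

  Now let $w\in(L_p\cap L_{p'})\setminus B$ with $p_i\neq p'_i$. Then
  $D_i(w)=\emptyset$. Since $w\notin B$, the same holds in every array, and
  $w\in K$. Hence $L_p\cap L_{p'}=K$.

  Finally, fix $p$. In each array $i$ choose two rows, both different from row
  $0$, that are matched by test $p_i$. Set their column bits in column $0$ to
  $1$, and set all other bits to $0$. Array $i$ passes test $p_i$, and
  $D_i=\{0\}$ for every $i$. This string lies in $L_p\setminus K$.
\end{proof}

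\subsection{The core}

Let $\sigma=\lfloor m^2/(32n^2\rho^3)\rfloor$. Since $m>2t$, we have
$\sigma\ge2$ and $\sigma\ge m^2/(64n^2\rho^3)$. In particular $N/\sigma\le t$.

\begin{prop}\label{color}
  Partition the $N$ cells into pieces of at most $2\sigma$ cells each. Then
  there are a coloring of the pieces in red and blue, and a set $U$ of at least
  $m/2$ indices, such that for every $c\in U$ cross $c$ has cells of both
  colors in every array.
\end{prop}

\begin{proof}
  Call a cross \emph{thin} if it meets at most $\rho$ pieces. Fix an array, let
  $\Theta$ be the set of indices of its thin crosses, and suppose
  $b=|\Theta|>0$. For each $c\in\Theta$, some piece $P(c)$ contains at least
  $b/\rho$ of the cells $(c,c')$ with $c'\in\Theta$. That piece meets at least
  $b/\rho$ thin crosses of the array. There are at most $b\rho$ incidences
  between pieces and these thin crosses, so there are at most $\rho^2$ distinct
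  pieces $P(c)$. Together they contain at least $b^2/\rho$ cells. Hence
  $b^2/\rho\le2\sigma\rho^2$, which gives $b\le m/(4n)$.

  So at most $m/4$ indices have a thin cross in some array. Color the pieces
  independently and uniformly at random. A cross that is not thin is
  monochromatic with probability at most $2^{-\rho}\le1/(4n)$. There are $nm$
  crosses, so under some coloring at most $m/4$ crosses are monochromatic
  without being thin. Discard their indices as well, and let $U$ consist of the
  indices that remain.
\end{proof}

\begin{prop}\label{large}
  If $H$ has order-free size at most $h$, then $H\sd K$ contains a string of
  length at most $2N$.
\end{prop}

\begin{proof}
  Suppose that $H$ and $K$ agree on all strings of length at most $2N$. Let $G$
  be a CFG of size at most $h$ whose language is letter-equivalent to $H$.
  After splitting long productions and removing useless symbols, $G$ has at
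  most $h$ nonterminals, and its right-hand sides have length at most two. Our
  supposition gives:
  \begin{itemize}
    \item[($*$)] every string of length at most $2N$ generated by $G$ is a
      permutation of a string of $K$, and so has exactly one letter for each
      cell.
  \end{itemize}
  For $x\in\{0,1\}^m$, let $w_x$ be the well-formed string in which each cell
  $(i,r,c)$ has row bit $x_r$ and column bit $x_c$. It has no broken cross, so
  it lies in $K$ and hence in $H$. Fix a parse tree $\tau_x$ in $G$ for some
  permutation of $w_x$. We identify its terminal leaves with the cells.

  \emph{Nonterminals determine cells.} Suppose a node $v$ of $\tau_x$ and a
  node $v'$ of $\tau_{x'}$ carry the same nonterminal $A$. Replacing the
  subtree at $v$ by the subtree at $v'$ gives a string of length at most $2N$.
  By ($*$), the same cells lie below $v$ and below $v'$. Call this set
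  $\mathrm{cells}(A)$.

  \emph{Cutting the trees.} Start with all cells of $\tau_x$ unassigned. While
  at least $\sigma$ cells are unassigned, mark a lowest node that has at least
  $\sigma$ unassigned cells below it, and assign those cells to a new piece.
  This node is a nonterminal, because $\sigma\geq 2$. It has at most two
  children, so the piece has fewer than $2\sigma$ cells. The cells left at the
  end form a further piece $P_0$, possibly empty.

  Let $A_1,\dots,A_\ell$ be the nonterminals at the marked nodes, in order of
  marking. We call this sequence the \emph{signature} of $x$. It has length
  $\ell\le N/\sigma\le t$. It determines the pieces, since piece $s\geq 1$ is
  \[
    P_s=\mathrm{cells}(A_s)\setminus\bigcup_{1\le s'<s}\mathrm{cells}(A_{s'}).
  \]
  It also determines how the marked nodes are nested. The sets
  $\mathrm{cells}(A_s)$ are nonempty and distinct, so marked node $s'$ is a
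  proper descendant of marked node $s$ exactly when
  $\mathrm{cells}(A_{s'})\subsetneq\mathrm{cells}(A_s)$.

  Cut $\tau_x$ at its marked nodes. This leaves one fragment for each piece.
  The fragment for $P_s$ has root $A_s$ (the start symbol if $s=0$), and its
  terminal leaves are the letters of $w_x$ on $P_s$. Its nonterminal leaves are
  the marked nodes that come next in the nesting. For two trees with the same
  signature, corresponding fragments thus have the same root and the same
  nonterminal leaves, up to order. We may take each fragment from either tree
  and still assemble a parse tree of $G$.

  \emph{Mixing two trees.} There are at most $(h+1)^t<2^q=2^{m/2}$ signatures.
  So one signature is shared by more than $2^{m/2}$ vectors $x$. Apply
  Proposition~\ref{color} to its pieces, obtaining a coloring and a set $U$. At
  most $m/2$ indices lie outside $U$, so two distinct vectors $x,x'$ with this
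  signature agree outside $U$.

  Let $w$ be the well-formed string that agrees with $w_x$ on red cells and
  with $w_{x'}$ on blue cells. Taking the red fragments from $\tau_x$ and the
  blue ones from $\tau_{x'}$ shows that $G$ generates a permutation of $w$. The
  only well-formed permutation of $w$ is $w$ itself, so $w\in K$ by ($*$).

  In $w$, a bit of cross $c$ equals $x_c$ if its cell is red and $x'_c$ if its
  cell is blue. If $x_c=x'_c$, cross $c$ is unbroken in every array. If
  $x_c\ne x'_c$, then $c\in U$, and cross $c$ is broken in every array. Thus
  \[
    D_1(w)=\dots=D_n(w)=\{c:x_c\ne x'_c\}\neq\emptyset .
  \]
  This means $w\notin K$, a contradiction.
\end{proof}

\begin{thm}\label{short}
  For all $n\ge1$, $k\ge2$ and $h\ge1$ there are a PPCFG $\Gamma$, with $n$
  parameters of $k$ values, and an integer $N$ with the following properties.
  The size of $\Gamma$ and $N$ are bounded by a fixed polynomial in $n$, $k$
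  and $\log(h+1)$, and $\Gamma$ generates only strings of length $N$.
  \begin{enumerate}
    \item A learner that learns $\Gamma$ with hypotheses of order-free size at
      most $h$ can be forced to ask $k^n-1$ queries, all answered without a
      counterexample longer than $2N$.
    \item Against a suitable teacher, a randomized learner with such hypotheses
      and at most $Q$ queries succeeds on a uniformly random setting with
      probability at most $(Q+1)/k^n$.
    \item Let $h=k^n$. An algorithm that learns $\Gamma$ with LCFRS hypotheses,
      of any size, fan-out and rank, can be forced to run for $k^n-1$ steps
      before it receives a counterexample longer than $2N$.
  \end{enumerate}
  In particular, the PPCFGs are not learnable in polynomial time with LCFRS
  hypotheses.
\end{thm}

\begin{proof}
  Take the sunflower of Proposition~\ref{grid}. By Bertrand's postulate,
  $m=O(k+n^3\rho^3\log(h+1))$, which gives the size bounds. By
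  Proposition~\ref{large}, a hypothesis of order-free size at most $h$ differs
  from $K$, and its core answer has length at most $2N$. Parts 1 and 2 now
  follow from Proposition~\ref{adversary}.

  For part 3, give core answers until the algorithm has asked $k^n-1$ queries
  or has written an LCFRS of size greater than $k^n$. By
  Proposition~\ref{adversary}, these answers are valid for some setting, and
  the algorithm cannot halt earlier. In either case it has taken at least
  $k^n-1$ steps. For $k=2$ this is $2^n-1$, while the size of $\Gamma$ and $2N$
  are polynomial in $n$.
\end{proof}

The letters in this construction name their own positions. That is why word
order is of no use to the learner, but it takes an alphabet of $4N$ letters,
whereas Theorem~\ref{generic} needs only two.

\begin{op}
  Does part 3 of Theorem~\ref{short} hold over a fixed alphabet, with no bound
  on the fan-out of the hypotheses?
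\end{op}

\section{Conclusion}

The exponential cost of setting parameters by queries does not come from
confining the learner to the given grammar. Exhaustive search remains exactly
optimal in the worst case for every full trio that contains the context-free
languages and is not Turing-complete. It also remains optimal when
counterexamples are short and hypotheses may have exponential size and
arbitrary word order. These are statements about specially constructed grammars
and an adversarial teacher. They show that an account of efficient parameter
setting within these formalisms must rely on properties of the particular
grammar, or of the way the learner's evidence is chosen.

\end{document}
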